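\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NS}{\mathit{NS}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\epsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Every Noise Rate Counts:\\ Heavy Fourier Coefficients from Multiple Noise Sensitivity Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the noise sensitivity model, a learner receives labeled pairs consisting of a uniform point of $\{-1,1\}^n$ and a noisy copy of it. We determine how the cost of finding all Fourier coefficients of magnitude at least $2^{-k}$, of any degree, depends on the number of available noise rates. With $t$ suitable rates, time $(n/k)^{O(k/t)}\poly(n,2^k)$ suffices. For $k\geq\log\log n$, the exponent is optimal up to a constant factor among statistical query algorithms, however the rates are chosen. For a wide range of $t$ it is optimal among all algorithms, assuming that sparse noisy parities are hard. For thresholds of parities of polynomial weight, whose learnability in this model was left open by Bshouty, Mossel, O'Donnell, and Servedio, we show that $\Theta(\log n)$ rates are necessary and sufficient for statistical query learning in polynomial time. The proofs treat the rates as differently biased oracles for the autocorrelation of the target and work with its Taylor expansion at each bias.
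\end{abstract}

\section{Introduction}

\subsection{Motivation}

A set $S\subseteq[n]$ is \emph{$k$-heavy} for $f:\{-1,1\}^n\to[-1,1]$ if $|\hat f(S)|\geq 2^{-k}$. With membership queries, all $k$-heavy sets can be found in time $\poly(n,2^k)$~\cite{GL,KM}. This is the basis of Jackson's algorithm~\cite{Jac} for learning \emph{thresholds of parities} (TOPs), a class that contains DNFs and decision trees. From independent uniform examples, the same task is at least as hard as learning parities with noise.

Bshouty, Mossel, O'Donnell, and Servedio~\cite{BMOS} introduced a passive model between these two. In the \emph{noise sensitivity model} with \emph{rate} $p$, examples come in pairs $(x,f(x)),(y,f(y))$, where $x$ is uniform and $y$ is obtained by resampling each coordinate of $x$ with probability $p$. They showed that one constant rate suffices to find the heavy sets of logarithmic size, and hence to learn DNFs. The heavy sets of a TOP may have any size, and the learnability of TOPs remained open.

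Roch~\cite{Roch} proved that at a rate $\omega(\log n)/n$, statistical query algorithms cannot efficiently learn even a single parity. He also observed that this obstacle disappears at rate $O(\log n)/n$. His result thus leaves two possibilities for TOPs: a small rate might suffice, or several rates might succeed where one fails. The best published algorithm we know of, due to Jackson and Wimmer~\cite{JW}, takes quasi-polynomial time. It works in the stronger random walk model, which supplies all rates at once.

We decide both possibilities. For statistical query algorithms, no single rate gives polynomial time, and neither does any collection of $o(\log n)$ rates. A collection of $O(\log n)$ rates does. In between, the exponent for finding heavy sets is inversely proportional to the number of rates.

\subsection{Our Results}

Write $\NS(f,p)$ for the oracle with rate $p$. To \emph{find the $k$-heavy sets} means to output a list of at most $4^{k+1}$ sets that contains all of them. The running time of our algorithm is governed by the largest ratio between consecutive rates.

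\begin{theorem}\label{thm:upper}
Let $k\geq1$ be an integer, let $R\geq2$, and let $0<p_1<\dots<p_t\leq1/2$ satisfy
\[p_1\leq k/n,\qquad p_{j+1}\leq Rp_j\ \text{ for } j<t,\qquad p_t\geq 1/R.\]
Given $\NS(f,p_1),\dots,\NS(f,p_t)$ for any $f:\{-1,1\}^n\to[-1,1]$, one can find the $k$-heavy sets of $f$ with probability $1-\delta$ in time $R^{O(k)}\poly(n,t,\log(1/\delta))$.
\end{theorem}

The rates $R^{-1},\dots,R^{-t}$ with $R=\max\{2,(n/k)^{1/t}\}$ give the time $(n/k)^{O(k/t)}\poly(n,2^k)$. The choice $R=\max\{2,n^{1/t}\}$ serves all $k$ at once and yields the following.

\begin{theorem}\label{thm:top}
For all $n$ and $t$ there are $t$ rates from which TOPs of weight $W$ can be learned to error $\eps\leq1/2$, with confidence $1-\delta$, in time $(W/\eps)^{O(1+(\log n)/t)}\poly(n,t,\log(1/\delta))$.
\end{theorem}

Both algorithms can be implemented with statistical queries whose inverse tolerance obeys the same bound as the time. Our next result shows that the trade-off in Theorem~\ref{thm:upper} is the right one. Below, $c>0$ is a sufficiently small absolute constant, and $k_0,R_0$ are sufficiently large ones.

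\begin{theorem}\label{thm:lower}
Let $k\geq\max\{k_0,\log\log n\}$ and $R=(n/k)^{1/(t+1)}\geq R_0$. Fix any $t$ rates in $[0,1]$, and consider algorithms that use them to find the $k$-heavy sets of every Boolean function with probability $2/3$.
\begin{enumerate}
\item[(a)] A statistical query algorithm with tolerance $R^{-ck}$ needs more than $R^{ck}$ queries.
\item[(b)] If an arbitrary algorithm runs in time $T\leq R^{ck}$, then parities of size $r=\lfloor k/10\rfloor$ on $N=r\lfloor R^{1/4}\rfloor$ variables can be identified with probability $1/2$, from uniform examples with noise rate $1/4$, in time $T\cdot\poly(n,2^k)$.
\end{enumerate}
\end{theorem}

For $r\leq\sqrt N$, the known algorithms for sparse noisy parities take time $N^{\Omega(r)}$; see~\cite{Val}. If this is unavoidable, part~(b) gives $T\cdot\poly(n,2^k)\geq(n/k)^{\Omega(k/t)}$ whenever $R\geq k^4$.

The hard functions in Theorem~\ref{thm:lower} need not be TOPs of small weight. For TOPs we prove a slightly weaker bound.

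\begin{theorem}\label{thm:toplower}
Let $k\geq k_0$ and $R=(n/k)^{1/(t+1)}\geq R_0$, and put $L=R^{ck/\log\log R}$. For any $t$ rates, no algorithm making at most $L$ statistical queries of tolerance $1/L$ learns TOPs of weight $4^k$ to error $1/4$ with probability $2/3$.
\end{theorem}

For $k=\lceil\log n\rceil$, the quantity $L$ is superpolynomial as soon as $R$ is unbounded. Together with Theorem~\ref{thm:top}, this shows that \emph{TOPs of polynomial weight are learnable in polynomial time by statistical queries to $t(n)$ suitable rates if and only if $t(n)=\Omega(\log n)$.}

\subsection{Our Methods}

We build on an idea of Arpe and Mossel~\cite{AM}, who learn $k$-juntas from $t$ differently biased product distributions with exponent $k/t$. By their generalization of Russo's formula, the Fourier coefficients at a given bias are, up to scaling, the Taylor coefficients of a single polynomial at that bias. Several oracles therefore give several local views of one polynomial, and low-order information at many points can replace high-order information at one.

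A pair from $\NS(f,p)$ yields a $(1-p)$-biased example for the \emph{autocorrelation} of $f$. So $t$ rates are $t$ biased oracles for one function, and the associated polynomial has the coefficients $\hat f(T)^2$. Its degree can be $n$, so the root count of~\cite{AM} is of no use here. We use instead that the coefficients are nonnegative and sum to at most one. If a heavy set is known up to Hamming distance $O(k/p)$, then the Taylor coefficients of order $O(k)$ at bias $1-p$ locate it up to distance $k/(pR)$, at cost $R^{O(k)}$. This is close enough for the next oracle to take over.

There are $n^{O(k)}$ such Taylor coefficients, and each may be too small to sample. The main technical step is to learn all of them together, in a weighted $\ell_2$ norm, in polynomial time.

Theorem~\ref{thm:lower} turns interpolation in the bias against the learner. A combination of $r+1$ biases cancels the contribution of one heavy set to the autocorrelation at all distances up to $r$. We then rescale this construction to fit into the widest gap between the learner's rates.

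\subsection{Related Work}

The quantities $m(A)$ of Section~\ref{ssec:taylor}, for the center $C=\emptyset$, are estimated one at a time in~\cite{BMOS}. Lemma~\ref{lem:finish} is the search procedure of that paper, which goes back to Bshouty and Feldman~\cite{BF}. A random walk can simulate every rate~\cite{BMOS}, so our upper bounds also apply in the model of~\cite{JW}. The question of how few rates suffice does not arise there. Roch~\cite{Roch} learns TOPs from a walk that updates the coordinates in a fixed cyclic order. Cornacchia, Mikulincer, and Mossel~\cite{CMM} study gradient methods for juntas under random walks.

The sweep in Section~\ref{sec:sweep} is an instance of sequential low-rank compression. This technique is known from tensor trains~\cite{Ose}, tomography of matrix product states~\cite{Cra}, its agnostic version~\cite{Bak}, and implicit moment estimation for mixtures~\cite{LL}. Isolating a heavy atom by fixing logarithmically many coordinates is also a known idea~\cite{JW,WY}. Section~\ref{sec:refine} shows how to find such coordinates at cost $\poly(R)$ each, rather than $n$ each, from estimates that are accurate only on average.

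Awasthi, Feldman, and Kanade~\cite{AFK} proved that queries within constant distance of random examples do not help in agnostic learning. Our lower bounds likewise hide a target from nearby points, and they must hide it from the larger rates as well. The splitting of a query on pairs into terms of first and second order is from~\cite{Roch}.

\subsection{Organization of this Paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:sweep} shows how to learn the Taylor coefficients. Section~\ref{sec:enough} reduces the search for heavy sets to a refinement step. Section~\ref{sec:refine} supplies that step and proves Theorems~\ref{thm:upper} and~\ref{thm:top}. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}. Section~\ref{sec:further} contains the proof of Theorem~\ref{thm:toplower} and open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{General Notation}

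Logarithms are to base two. For $S\subseteq[n]$, let $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat f(S)=\E[f(x)\chi_S(x)]$, with $x$ uniform. If $|f|\leq1$, then $\sum_S\hat f(S)^2\leq1$, so at most $4^k$ sets are $k$-heavy. We write $\dist(S,T)=|S\sd T|$. Products of points of the cube are taken coordinatewise, $\mathbf 1$ is the all-ones point, and $|z|$ is the number of entries of $z$ equal to $-1$. Under the \emph{$\rho$-biased distribution} $\mu_\rho$, the coordinates are independent with mean $\rho$. The Frobenius norm is $\|\cdot\|_F$.

\begin{fact}[Powers--St\o rmer inequality~\cite{PS}]\label{fact:ps}
For positive semidefinite matrices $\Sigma,\Sigma'$, the quantity $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2$ is at most the trace norm of $\Sigma-\Sigma'$. In particular, it is at most the sum of the absolute values of the entries of $\Sigma-\Sigma'$.
\end{fact}

\subsection{Learning Theory}

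\begin{definition}[Noise sensitivity oracle]
The oracle $\NS(f,p)$ draws a uniform $x$ and an independent $z\sim\mu_{1-p}$, puts $y=xz$, and returns $(x,y,f(x),f(y))$.
\end{definition}

The oracle of~\cite{BMOS} also reveals which coordinates were resampled. The learner can draw this set from its conditional law given $(x,y)$, so we omit it. The rates are fixed in advance and known to the learner.

A \emph{statistical query}~\cite{Roch} names one of the rates and a function $\Gamma(x,y,b,b')\in[-1,1]$. The answer is $\E[\Gamma(x,y,f(x),f(y))]$, up to an adversarial error bounded by the \emph{tolerance}.

\begin{definition}[TOP]
A function $f$ is a \emph{TOP of weight $W$} if $f=\sgn(\sum_Sa_S\chi_S)$ for integers $a_S$ with $\sum_S|a_S|\leq W$, where the sum is nowhere zero.
\end{definition}

The error of a hypothesis is measured under the uniform distribution. Running times count arithmetic operations on reals, and diagonalizing a symmetric matrix counts as polynomial time.

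\subsection{Taylor Coefficients and How to Sample Them}\label{ssec:taylor}

Fix a rate $p\in(0,1/2]$ and a \emph{center} $C\subseteq[n]$, and let $\rho=1-p$. Define
\[w(T)=\hat f(T\sd C)^2\rho^{|T|},\qquad m(A)=\sum_{T\supseteq A}w(T).\]
Thus $\rho^{-|A|}m(A)$ is the Taylor coefficient indexed by $A$, at the point $(\rho,\dots,\rho)$, of the multilinear polynomial $\sum_T\hat f(T\sd C)^2\prod_{i\in T}r_i$. For a sample from $\NS(f,p)$, put
\[z=xy,\qquad b=f(x)f(y)\chi_C(z),\qquad u_i=\frac{\rho(z_i-\rho)}{1-\rho^2},\qquad u_A=\prod_{i\in A}u_i.\]
The next lemma is the generalized Russo formula of~\cite{AM}, applied to the function $z\mapsto\E[b\mid z]$.

\begin{lemma}\label{lem:russo}
We have $m(A)=\E[b\,u_A]$. The variables $u_A$ are pairwise orthogonal, and $\E[u_A^2]\leq(2p+p^2)^{-|A|}$.
\end{lemma}
\begin{proof}
Averaging over $x$ gives $\E[b\mid z]=\sum_T\hat f(T\sd C)^2\chi_T(z)$. Since $\E[u_i]=0$ and $\E[z_iu_i]=\E[z_i]=\rho$, the expectation $\E[\chi_T(z)u_A]$ equals $\rho^{|T|}$ if $A\subseteq T$ and vanishes otherwise. Orthogonality follows from independence. Finally, $(2p+p^2)\E[u_i^2]=(2+p)(1-p)^2/(2-p)\leq1$.
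\end{proof}

Index the standard basis of $(\R^2)^{\otimes n}$ by the subsets of $[n]$, and collect the Taylor coefficients in the vector $\xi$ with $\xi_A=p^{|A|/2}m(A)$. Then
\begin{equation}\label{eq:xi}
\xi=\sum_Tw(T)\psi_T,\qquad\text{where}\quad \psi_T=\bigotimes_{i=1}^n\bigl(e_0+\sqrt p\cdot 1[i\in T]\,e_1\bigr).
\end{equation}
Since $\|\psi_T\|^2=(1+p)^{|T|}\geq1$ and $\rho(1+p)\leq1$,
\begin{equation}\label{eq:trace}
\|\xi\|\leq\sum_Tw(T)\|\psi_T\|^2\leq1.
\end{equation}

Our algorithms use the oracles only to estimate means. If a variable has second moment at most $v$, the median of means estimates its mean within $\eps$ from $O((1+v/\eps^2)\log(1/\delta))$ samples. Truncating the variable at $\pm2v/\eps$ changes its mean by at most $\eps/2$, so one statistical query of tolerance $\eps^2/(4v)$ also suffices. Confidence costs only a logarithmic factor. We therefore take a union bound and treat all estimates as correct.

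\section{Learning All Taylor Coefficients at Once}\label{sec:sweep}

\begin{proposition}\label{prop:sweep}
Given $C$, $\eta\in(0,1)$, and $\NS(f,p)$, one can construct in time $\poly(n,1/\eta,\log(1/\delta))$ a function $\tilde m$ such that, with probability $1-\delta$,
\[\sum_{A\subseteq[n]}p^{|A|}\bigl(\tilde m(A)-m(A)\bigr)^2\leq\eta^2.\]
Each value $\tilde m(A)$ can be computed in time $\poly(n,1/\eta)$.
\end{proposition}
\begin{proof}
Split $\psi_T=\psi_T^{\leq i}\otimes\psi_T^{>i}$ after the $i$-th factor, and let
\[K_i=\sum_Tw(T)\,\psi_T^{\leq i}(\psi_T^{\leq i})^\top.\]
This matrix is positive semidefinite, and its trace is at most one by~(\ref{eq:trace}). Its entry at $A,B\subseteq[i]$ is $p^{(|A|+|B|)/2}m(A\cup B)$.

\emph{Sampling $K_i$.} By Lemma~\ref{lem:russo},
\[K_i=\E[b\,J_1\otimes\dots\otimes J_i],\qquad J_l=\begin{pmatrix}1&0\\0&0\end{pmatrix}+u_l\begin{pmatrix}0&\sqrt p\\ \sqrt p&p\end{pmatrix}.\]
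The two constant matrices are orthogonal in the Frobenius inner product, with squared norms $1$ and $2p+p^2$. Hence $J_1\otimes\dots\otimes J_i=\sum_{A\subseteq[i]}u_AF_A$ for pairwise orthogonal matrices $F_A$ with $\|F_A\|_F^2=(2p+p^2)^{|A|}$. For unit vectors $g,h$, Lemma~\ref{lem:russo} and Bessel's inequality give
\[\E\bigl[(g^\top(J_1\otimes\dots\otimes J_i)h)^2\bigr]=\sum_A\E[u_A^2]\,\langle gh^\top,F_A\rangle^2\leq\|gh^\top\|_F^2=1.\]
So $g^\top K_ih$ has an unbiased estimator with second moment at most one.

\emph{The sweep.} Let $\eps=\eta^4/(12n^2)$ and $V_0=\R$. For $i=1,\dots,n$, estimate the quadratic form of $K_i$ on $V_{i-1}\otimes\R^2$ by a symmetric matrix, with error at most $\eps$ in operator norm. Let $V_i$ be spanned by the eigenvectors of the estimate with eigenvalue above $2\eps$, and let $W_i$ be spanned by the others.

On unit vectors of $V_i$, the form of $K_i$ is at least $\eps$. The trace bound thus gives $\dim V_i\leq1/\eps$, and polynomially many samples suffice in each step. On unit vectors of $W_i$, the form is at most $3\eps$. If $P_i$ is the orthogonal projection onto $W_i$, the trace bound gives $\|P_iK_iP_i\|_F^2\leq3\eps$.

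\emph{The error.} The space $(\R^2)^{\otimes n}$ is the orthogonal sum of $V_n$ and the spaces $W_i\otimes(\R^2)^{\otimes(n-i)}$, $i\in[n]$. By~(\ref{eq:xi}) and the Cauchy--Schwarz inequality,
\begin{align*}
\|(P_i\otimes I)\xi\|^2&=\sum_{T,T'}w(T)w(T')\,\langle P_i\psi_T^{\leq i},P_i\psi_{T'}^{\leq i}\rangle\,\langle\psi_T^{>i},\psi_{T'}^{>i}\rangle\\
&\leq\|P_iK_iP_i\|_F\Bigl(\sum_{T,T'}w(T)w(T')\|\psi_T^{>i}\|^2\|\psi_{T'}^{>i}\|^2\Bigr)^{1/2}\leq\sqrt{3\eps},
\end{align*}
where the last step uses~(\ref{eq:trace}). The squared distance from $\xi$ to $V_n$ is therefore at most $n\sqrt{3\eps}=\eta^2/2$. Since $\xi=K_ne_0^{\otimes n}$, we can estimate its coordinates along an orthonormal basis of $V_n$, each within $\eta\sqrt{\eps/2}$. This yields $\tilde\xi\in V_n$ with $\|\tilde\xi-\xi\|\leq\eta$. Put $\tilde m(A)=p^{-|A|/2}\tilde\xi_A$.

\emph{The running time.} An orthonormal basis of $V_i$ is given by the columns of $Q_i=(Q_{i-1}\otimes I_2)G_i$, where $G_i$ has at most $2/\eps$ rows and columns. Only the $G_i$ are stored. The matrices $N_i=Q_i^\top(J_1\otimes\dots\otimes J_i)Q_i$ obey $N_i=G_i^\top(N_{i-1}\otimes J_i)G_i$, and the estimator in step $i$ is $b\,N_{i-1}\otimes J_i$. The same kind of recursion applies $Q_n^\top$ to any product vector. This covers the final estimates and the evaluation of $\tilde\xi_A$.
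\end{proof}

\section{Moving Closer to a Heavy Set Is Enough}\label{sec:enough}

Fix $k$ and $R\geq2$, and write ``heavy'' for ``$k$-heavy''. A list of sets is a \emph{$d$-cover} if every heavy set is within distance $d$ of one of its members. The first lemma keeps covers short. The second turns a $k$-cover into a $0$-cover.

\begin{lemma}\label{lem:thin}
Let $p\leq1/2$. Given a $(k/p)$-cover $\mathcal L$ and $\NS(f,p)$, one can compute an $(11k/p)$-cover with at most $2^{4k+2}$ members in time $\poly(n,2^k,|\mathcal L|,\log(1/\delta))$.
\end{lemma}
\begin{proof}
For each center $C\in\mathcal L$, estimate $m(\emptyset)=\sum_T\hat f(T)^2\rho^{\dist(T,C)}$ within $2^{-4k-2}$. Keep $C$ if the estimate is at least $\frac342^{-4k}$. Since $\rho^{1/p}\geq1/4$, a center within distance $k/p$ of a heavy set has $m(\emptyset)\geq2^{-4k}$ and is kept.

Every kept center has $m(\emptyset)\geq2^{-4k-1}$. The sets at distance more than $5k/p$ contribute at most $e^{-5k}\leq2^{-4k-2}$ to this sum. So the ball of radius $5k/p$ around a kept center has Fourier mass at least $2^{-4k-2}$. Greedily choose a maximal family of kept centers with pairwise distances above $10k/p$. Their balls are disjoint, so there are at most $2^{4k+2}$ of them. By maximality they form an $(11k/p)$-cover.
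\end{proof}

\begin{lemma}[cf.~\cite{BMOS}]\label{lem:finish}
Let $1/R\leq p\leq1/2$. Given $C$ and $\NS(f,p)$, one can compute a list containing all heavy sets within distance $k$ of $C$ in time $R^{O(k)}\poly(n,\log(1/\delta))$.
\end{lemma}
\begin{proof}
If $S$ is such a set, then $m(A)\geq w(S\sd C)\geq2^{-3k}$ for all $A\subseteq S\sd C$. Starting from $\emptyset$, grow sets one element at a time up to size $k$. Estimate each $m(A)$ within $2^{-3k-2}$, and keep $A$ if the estimate is at least $\frac342^{-3k}$. The estimators of Lemma~\ref{lem:russo} have second moment at most $R^k$. A nonempty kept set has $\xi_A^2\geq R^{-k}2^{-6k-2}$, so by~(\ref{eq:trace}) only $R^{O(k)}$ sets are kept. Output $A\sd C$ for each of them.
\end{proof}

\begin{definition}[Refiner]
A \emph{refiner} receives $C$ and $\NS(f,p)$ with $p\leq1/2$, and outputs a list in time $R^{O(k)}\poly(n,\log(1/\delta))$. With probability $1-\delta$, every heavy set within distance $11k/p$ of $C$ must be within distance $k/(pR)$ of a member of the list.
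\end{definition}

\begin{proposition}\label{prop:enough}
If a refiner exists, then Theorem~\ref{thm:upper} holds.
\end{proposition}
\begin{proof}
The list $\{\emptyset\}$ is a $(k/p_1)$-cover because $k/p_1\geq n$. Given a $(k/p_j)$-cover, apply Lemma~\ref{lem:thin} and run the refiner on each remaining center, both with rate $p_j$. The union of the outputs is a $k/(p_jR)$-cover. For $j<t$ it is a $(k/p_{j+1})$-cover, and for $j=t$ it is a $k$-cover. Each round calls the refiner at most $2^{4k+2}$ times, so the costs of the rounds add.

Now apply Lemma~\ref{lem:finish} with rate $p_t$ to each member of the $k$-cover. Estimate $\hat f(S)$ within $2^{-k-2}$ for each resulting set, and keep $S$ if the estimate has magnitude at least $\frac342^{-k}$. All heavy sets remain. By Parseval's identity, at most $4^{k+1}$ sets remain.
\end{proof}

\section{Moving Closer via Taylor Coefficients of Order \boldmath$O(k)$}\label{sec:refine}

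\begin{proposition}\label{prop:refine}
A refiner exists.
\end{proposition}
\begin{proof}
Let $\tau=2^{-24k}$, $\ell=42k$, $d=k/(pR)$, and $\gamma=(288R)^{-1/2}\leq1/24$. Apply Proposition~\ref{prop:sweep} with the value $\eta=R^{-O(k)}$ given by
\begin{equation}\label{eq:eta}
2^{\ell+1}(\ell+2)(84R)^\ell\eta^2=\gamma^2\tau^2.
\end{equation}
Fix the resulting $\tilde m$, and write $e=\tilde m-m$.

A \emph{state} is a pair $(A,B)$ of disjoint sets. Their elements are \emph{pinned} to $1$ and to $0$, respectively, and all other coordinates are \emph{free}. A set $T$ \emph{obeys} the state if $A\subseteq T$ and $B\cap T=\emptyset$. Let $M$ be the total $w$-weight of the sets that obey the state. For free $i$, let $M_i$ be the weight of those that also contain $i$. By inclusion--exclusion,
\begin{equation}\label{eq:ie}
M=\sum_{U\subseteq B}(-1)^{|U|}m(A\cup U),\qquad M_i=\sum_{U\subseteq B}(-1)^{|U|}m(A\cup U\cup\{i\}).
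\end{equation}
Define $\tilde M$ and $\tilde M_i$ by the same formulas with $\tilde m$ in place of $m$.

\emph{The algorithm.} A \emph{trial} starts at $(\emptyset,\emptyset)$. At each state it outputs $C\sd G$, where
\[G=A\cup\{i\text{ free}:\tilde M_i>\tilde M/2\}.\]
It stops if $\ell$ coordinates are pinned or if all $\tilde M_i$ vanish. Otherwise it picks a free $i$ with probability proportional to $\tilde M_i^2$ and pins it to a uniformly random bit. A trial takes time $R^{O(k)}\poly(n)$.

Fix a heavy $S$ such that $D=S\sd C$ has size at most $11k/p$. We show that with probability $R^{-O(k)}$, a trial produces some $G$ with $\dist(G,D)\leq d$. Since there are at most $4^k$ heavy sets, $R^{O(k)}\log(2/\delta)$ trials then suffice.

\emph{An ideal run.} At a state obeyed by $D$, we have $M\geq w(D)\geq4^{-k}4^{-11k}=\tau$. Call a free coordinate \emph{doubtful} if pinning it to its value in $D$ leaves weight at most $2M/3$. The \emph{ideal run} starts at $(\emptyset,\emptyset)$. While more than $d/2$ coordinates are doubtful, it picks one of them uniformly and pins it to its value in $D$. Since $(2/3)^\ell<\tau$, it stops within $\ell$ steps.

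Let $I$ be the set of coordinates it pins. Each step picks any given coordinate with conditional probability at most $2/d$. Summing over the steps at which the elements of a set $U$ could be picked,
\[\Pr[U\subseteq I]\leq(2\ell/d)^{|U|}=(84Rp)^{|U|}.\]
Consider
\[\mathcal E=\sum_{U\subseteq I}\Bigl(e(U)^2+p\sum_{i\notin U}e(U\cup\{i\})^2\Bigr).\]
Only sets with $|U|\leq\ell$ occur, and a given set arises as $U\cup\{i\}$ in at most $\ell+1$ ways. Hence $\E[\mathcal E]\leq(\ell+2)(84R)^\ell\eta^2$. Call the run \emph{accurate} if $2^\ell\mathcal E\leq\gamma^2\tau^2$. By~(\ref{eq:eta}) and Markov's inequality, this has probability at least $1/2$.

At every state of an accurate run, the Cauchy--Schwarz inequality applied to~(\ref{eq:ie}) gives
\begin{equation}\label{eq:acc}
(\tilde M-M)^2+p\sum_{i\text{ free}}(\tilde M_i-M_i)^2\leq\gamma^2\tau^2\leq\gamma^2M^2.
\end{equation}
If $i$ is the next coordinate to be pinned, the formula for $M_i$ involves only subsets of $I$. For this $i$ we therefore also have
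\begin{equation}\label{eq:next}
|\tilde M_i-M_i|\leq\gamma\tau.
\end{equation}

\emph{An accurate run ends close to $D$.} Consider its last state and a free $i$ that is not doubtful. Then $M_i>2M/3$ if $i\in D$, and $M_i<M/3$ otherwise. By~(\ref{eq:acc}), the threshold $\tilde M/2$ is within $M/12$ of $M/2$. So $i\in G\sd D$ forces $|\tilde M_i-M_i|\geq M/12$. By~(\ref{eq:acc}), this happens for at most $144\gamma^2/p\leq d/2$ coordinates. At most $d/2$ coordinates are doubtful, and the pinned ones are correct. Thus $\dist(G,D)\leq d$.

\emph{A trial follows an accurate run often enough.} Let $h=17k/p$. The function $se^{-ps}$ decreases for $s\geq1/p$, and $e^{-17k}\leq\tau$. At any state of an accurate run,
\[\sum_{i\text{ free}}M_i\leq\sum_{T\text{ obeys}}w(T)|T|\leq hM+\sup_{s\geq h}se^{-ps}\leq hM+h\tau\leq34kM/p.\]
Together with $M_i\leq M$ and~(\ref{eq:acc}), this gives $\sum_{i\text{ free}}\tilde M_i^2\leq69kM^2/p$.

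Suppose that the run next pins $i$, leaving weight $M'\geq\tau$. If $i\in D$, then $M_i=M'$. Otherwise $M_i=M-M'\geq M'/2$. In both cases~(\ref{eq:next}) gives $\tilde M_i\geq M'/4$. A trial at this state makes the same move with probability at least
\[\frac12\cdot\frac{(M'/4)^2}{69kM^2/p}=\frac{(M'/M)^2}{4416R}\cdot\frac2d,\]
while the ideal run makes it with probability at most $2/d$. Along a run, the ratios $M'/M$ telescope to at least $\tau$. So a trial follows any given accurate run with at least $\tau^2(4416R)^{-\ell}$ times its ideal probability. No complete ideal run is a proper prefix of another, so these events are disjoint. Their total probability is at least $\frac12\tau^2(4416R)^{-\ell}=R^{-O(k)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Combine Propositions~\ref{prop:enough} and~\ref{prop:refine}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
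We use boosting, as in~\cite{Jac}. Take the rates $R^{-1},\dots,R^{-t}$ with $R=\max\{2,n^{1/t}\}$. Let $k=\lceil\log(W/\eps)\rceil$ and $\theta=2^{-k}$. Let $\omega(v)=\min\{1,\max\{0,1-v\}\}$ and $\varphi(v)=\int_v^\infty\omega$. Then $\varphi\geq0$, $\varphi(0)=1/2$, and $\varphi'=-\omega$ is $1$-Lipschitz.

Start with $H=0$. In each round let $g=f\cdot\omega(fH)$. Its oracles can be simulated from those of $f$. Find the $k$-heavy sets of $g$, and estimate the listed coefficients within $\theta/4$. If some estimate has magnitude at least $3\theta/4$, add $\pm(\theta/2)\chi_S$ to $H$ for the corresponding $S$, with the sign of the estimate. This lowers $\E[\varphi(fH)]$ by at least $\theta^2/4-\theta^2/8$, so it happens at most $4/\theta^2$ times.

Otherwise all coefficients of $g$ have magnitude below $\theta$, and we output $\sgn H$. Since $f\sum_Sa_S\chi_S\geq1$ everywhere,
\[\Pr[fH\leq0]\leq\E[\omega(fH)]\leq\sum_Sa_S\hat g(S)\leq W\theta\leq\eps.\]
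The time bound follows from $R^{O(k)}=(W/\eps)^{O(1+(\log n)/t)}$.
\end{proof}

\section{Hiding a Heavy Set Between Two Rates}\label{sec:lower}

From now on $R=(n/k)^{1/(t+1)}$. We use the assumptions $R\geq R_0$ and $k\geq k_0$ without further mention.

\subsection{Rescaling to a Gap}\label{ssec:gap}

The points $R^jk/n$, $0\leq j\leq t+1$, bound $t+1$ disjoint open intervals. One of them, say $(p_0,Rp_0)$, contains none of the $t$ rates. Here $k/n\leq p_0\leq1/R$. Call a rate \emph{low} if it is at most $p_0$, and \emph{high} otherwise.

Let $\lambda=\lceil1/(p_0\sqrt R)\rceil\leq2/(p_0\sqrt R)$. For any $N\leq kR^{1/4}$ we have $N\lambda\leq n$, so we can fix $N$ disjoint blocks of $\lambda$ coordinates. Let $X,Y,Z\in\{-1,1\}^N$ be the vectors of block parities of $x,y,z$. Then $X$ is uniform, $Y=XZ$, and $Z\sim\mu_\beta$ is independent of $X$, where $\beta=(1-p)^\lambda$. At a low rate, each entry of $Z$ is $-1$ with probability at most $p\lambda/2\leq R^{-1/2}$. Consequently, for integers $h\geq1$,
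\begin{equation}\label{eq:gap}
\Pr[|Z|\geq h]\leq\Bigl(\frac{eN}{h\sqrt R}\Bigr)^h\ \text{ at low rates},\qquad\beta\leq e^{-\sqrt R}\ \text{ at high rates}.
\end{equation}

Our targets have the form $f(x)=g(X)$ with $g$ Boolean. The coefficient $\hat g(S)$ is the coefficient of $f$ at the union of the blocks in $S$. The law of $(x,y)$ given $(X,Y)$ does not depend on $g$ and can be sampled efficiently. So we may work with $(X,Y)$ throughout. After averaging over this conditional law, a statistical query takes the form
\begin{equation}\label{eq:query}
\Gamma_0(X,Y)+\Gamma_1(X,Y)\,b+\Gamma_2(X,Y)\,b'+\Gamma_3(X,Y)\,bb',\qquad|\Gamma_j|\leq1.
\end{equation}

\subsection{Cancelling One Coefficient by Interpolation}

Let $r=\lfloor k/10\rfloor$, $N=r\lfloor R^{1/4}\rfloor$, and $\theta=2^{1-k}$. Take the biases $\alpha_l=l/(2r)$ for $0\leq l\leq r$. Let $c_l$ be the Lagrange weights that extrapolate a polynomial of degree $r$ from these points to the point $1$. With the convention $0^0=1$,
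\[\sum_lc_l\alpha_l^j=1\quad(0\leq j\leq r),\qquad\sum_l|c_l|\leq\sum_l\frac{(2r)^r}{l!\,(r-l)!}=\frac{(4r)^r}{r!}\leq11^r.\]
For $S\subseteq[N]$ of size $r$, define
\[\Psi_0(z)=\theta^23^r\sum_l|c_l|\alpha_l^{|z|},\qquad\Psi_S(z)=\Psi_0(z)-\theta^2\chi_S(z)\sum_lc_l\alpha_l^{|z|},\qquad a(z)=1-\sum_lc_l\alpha_l^{|z|}.\]
Then $a(z)=0$ for $|z|\leq r$. Moreover, $|\Psi_S(z)|\leq2\cdot33^r\theta^22^{-|z|}\leq2^{-1.4k-|z|}$.

The Fourier coefficient of $z\mapsto\alpha^{|z|}$ at $T$ is $\pi(T)=(\frac{1-\alpha}2)^{|T|}(\frac{1+\alpha}2)^{N-|T|}$. For $0\leq\alpha\leq1/2$, we have $\pi(T\sd S)\leq3^r\pi(T)$. So all Fourier coefficients of $\Psi_S$ are nonnegative, and there is a centered Gaussian process $G$ on $\{-1,1\}^N$ with $\E[G(X)G(Y)]=\Psi_S(XY)$. Define a random Boolean function by
\[g(X)=\sgn\bigl(\theta\chi_S(X)+G(X)-U_X\bigr),\]
where the thresholds $U_X$ are independent and uniform on $[-1,1]$.

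Let $\Phi_S(\mathbf 1)=1$, and let $\Phi_S(z)=\Psi_0(z)+\theta^2a(z)\chi_S(z)$ for $z\neq\mathbf 1$. An \emph{ideal sample} consists of $(X,Y)$ as above and labels with the conditional law
\begin{equation}\label{eq:ideal}
\Pr[b,b'\mid X,Y]=\tfrac14\bigl(1+\theta\chi_S(X)\,b+\theta\chi_S(Y)\,b'+\Phi_S(Z)\,bb'\bigr).
\end{equation}

\begin{lemma}\label{lem:ideal}
Let $k\geq\log\log n$. Draw $g$ once, and then draw $Q$ samples for it at any prescribed rates. Their joint law is within total variation distance $O(Q^2R^{-10k})$ of that of $Q$ independent ideal samples.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the covariance matrix of $G$ at the $2Q$ sampled points. Obtain $\Sigma'$ by setting all entries between different pairs to zero. Two points from different pairs are independent and uniform. They coincide with probability $2^{-N}$, and their entry of $\Sigma$ has expected absolute value at most $(3/4)^N$.

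Couple the two Gaussian vectors by applying $\Sigma^{1/2}$ and $\Sigma'^{1/2}$ to the same standard Gaussian vector. By Fact~\ref{fact:ps}, their expected squared Euclidean distance is at most $4Q^2(3/4)^N$. If no points of different pairs coincide, use the same thresholds for both. The labels then differ with probability at most the $\ell_1$ distance of the vectors. Hence using a fresh $g$ for each pair changes the law by $O(Q^2(3/4)^{N/2})=O(Q^2R^{-10k})$.

It remains to consider one pair. Put $H=\theta\chi_S+G$. Given $G$, the mean of $g(X)$ is $H(X)$ clipped to $[-1,1]$, and the labels of distinct points are independent. Without clipping, the moments are
\[\E[H(X)]=\theta\chi_S(X),\qquad\E[H(X)H(Y)]=\theta^2\chi_S(Z)+\Psi_S(Z)=\Phi_S(Z)\quad(X\neq Y).\]
If $X=Y$, the labels agree. These are the moments of~(\ref{eq:ideal}), and they determine the law of two signs. The variance of $G(X)$ is at most $2^{-1.4k}$. By the Cauchy--Schwarz inequality, clipping changes the moments by
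\[O\bigl(\Pr[|G(X)|>1/2]^{1/2}\bigr)=O\bigl(\exp(-2^{1.4k}/16)\bigr).\]
This is $O(R^{-10k})$ because $2^k\geq\log n\geq\log R$.
\end{proof}

Apply the lemma with $Q=1$ and $Q=2$ to the first two moments, over $g$, of the exact value of a fixed statistical query. It follows that this value differs from its value under~(\ref{eq:ideal}) by $O(R^{-10k})$ in mean square. The query $b\chi_S(X)$ has exact value $\hat g(S)$ and ideal value $\theta$. So $S$ is $k$-heavy for $g$ with probability at least $0.99$. We also record that, by~(\ref{eq:gap}),
\begin{equation}\label{eq:params}
\Pr[a(Z)\neq0]\leq(eR^{-1/4})^r\leq R^{-r/5}\ \text{ at low rates},\qquad(1+\beta)^N\leq e^r\ \text{ at high rates}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c\leq1/200$, and note that $r/5\geq k/55$.

(a) Choose $S$ uniformly among the $\binom Nr\geq\lfloor R^{1/4}\rfloor^r$ sets of size $r$, and then draw $g$. The ideal value of the query~(\ref{eq:query}) is a \emph{reference value} that does not depend on $S$, plus
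\[\theta\,\E[\Gamma_1\chi_S(X)]+\theta\,\E[\Gamma_2\chi_S(Y)]+\E[\Gamma_3\,\theta^2a(Z)\chi_S(Z)].\]
By Parseval's identity, each of the first two terms has mean square at most $1/\binom Nr$ over $S$. For the third, note that $\theta^2|a|\leq1$. At a low rate, its magnitude is at most $R^{-r/5}$ by~(\ref{eq:params}). At a high rate, Parseval's identity bounds the sum of its squares over all $S$ by $2^N\sum_z\mu_\beta(z)^2=(1+\beta^2)^N\leq e^r$. Altogether, the exact value differs from the reference value by $O(R^{-r/5})$ in mean square over $(S,g)$.

Run the algorithm for at most $R^{ck}$ queries, answering with reference values. Its queries and its list are then independent of $(S,g)$. By Chebyshev's inequality, all answers are within the tolerance except with probability $O(R^{3ck-r/5})\leq0.01$. The list contains the set corresponding to $S$ with probability at most $4^{k+1}/\binom Nr\leq0.01$. So against an oracle that returns the reference value whenever it may, the algorithm succeeds with probability at most $0.03$ on average over $g$.

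(b) Suppose we have examples $(X,\sigma)$ with $X$ uniform and $\E[\sigma\mid X]=\chi_S(X)/2$, for an unknown $S$ of size $r$. For known reals $u,v$ with $|u|+2|v|\leq1$, a sign drawn with mean $u+2v\sigma$ has conditional mean $u+v\chi_S(X)$ given $X$. We use this to simulate ideal samples.

First obtain $Z\sim\mu_\beta$. At a high rate, use rejection sampling from the examples, so that $Z$ comes with its own noisy label. By~(\ref{eq:params}), this takes at most $e^r$ examples in expectation. At a low rate, draw $Z$ directly and treat $a(Z)$ as zero. This is wrong with probability at most $R^{-r/5}$.

If $Z=\mathbf 1$, take $X=Y$ from a fresh example, and let $b=b'$ have mean $\theta\chi_S(X)$. Otherwise do one of the following, each with probability $1/3$.
\begin{enumerate}
\item Take $X$ from a fresh example and put $Y=XZ$. Let $b$ have mean $3\theta\chi_S(X)$, and let $b'$ be an independent uniform sign.
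\item Do the same with the roles of $(X,b)$ and $(Y,b')$ exchanged.
\item Draw $X$ and $b$ uniformly and put $Y=XZ$. Let $b'$ be $b$ times a sign of mean $3\Phi_S(Z)$.
\end{enumerate}
The pair $(X,Y)$ has the same law in all three cases, and the average of the three label laws is~(\ref{eq:ideal}).

Prepare $T$ samples for each rate and run the algorithm on them. Since $t\leq\log n\leq2^k$, the total number is $Q=tT\leq R^{2ck}$. By Lemma~\ref{lem:ideal}, their law is within $O(Q^2R^{-10k})+QR^{-r/5}\leq0.01$ of that of true samples for a random $g$. So the output contains the set corresponding to $S$ with probability at least $0.6$. Testing the candidates on $O(N)$ fresh examples identifies $S$. The rejection sampling can be cut off at a large constant multiple of its expected total cost. The success probability is then at least $1/2$, and the time is $T\cdot\poly(n,2^k)$.
\end{proof}

\section{Further Results and Open Problems}\label{sec:further}

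\subsection{Thresholds of Parities Need Logarithmically Many Rates}

\begin{proof}[Proof of Theorem~\ref{thm:toplower}]
Use the blocks of Section~\ref{ssec:gap} with $s=\lceil\log R\rceil$ and $N=sk$. Identify $\{-1,1\}^N$ with $\mathbb F_2^N$, so that $Y=X+Z$. Draw $S,a_1,a_1',\dots,a_k,a_k'\in\mathbb F_2^N$ independently and uniformly, and let
\[g(X)=(-1)^{S\cdot X+\sum_{j=1}^k(a_j\cdot X)(a'_j\cdot X)}.\]
Since $2(-1)^{uv}=1+(-1)^u+(-1)^v-(-1)^{u+v}$ for bits $u,v$, the function $2^kg$ is a sum of $4^k$ signed parities. So the target is a TOP of weight $4^k$.

Call $z\neq0$ \emph{degenerate} if it is orthogonal to all $a_j$ and $a_j'$. For fixed $z$, this has probability $4^{-k}$. Let $h_0=k/(4\log s)$ and $h=\lceil h_0\rceil$. At most $(eN/h_0)^{h_0}\leq s^{4h_0}=2^k$ vectors have weight below $h$. So the event $\mathcal G$ that none of them is degenerate has probability at least $1-2^{-k}$. By~(\ref{eq:gap}), at a low rate $\Pr[|Z|\geq h]\leq(s^4/\sqrt R)^h\leq R^{-h/4}$. Put
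\[\zeta=R^{-h/4}+(3/4)^{N/2}\leq R^{-\Omega(k/\log\log R)}.\]

Give the query~(\ref{eq:query}) the reference value $\E[\Gamma_0]+\E[\Gamma_3\cdot1[Z=0]]$. We claim that its distance from the exact value, multiplied by the indicator of $\mathcal G$, has expectation $O(\zeta)$.

The terms $\E[\Gamma_1g(X)]$ and $\E[\Gamma_2g(Y)]$ are Fourier coefficients at $S$ of functions that are bounded by one and independent of $S$. So they have mean square at most $2^{-N}$. The remaining term is
\begin{equation}\label{eq:second}
\sum_{z\neq0}\mu_\beta(z)\,\E_X\bigl[\Gamma_3(X,X+z)\,g(X)g(X+z)\bigr].
\end{equation}
Each summand depends on $S$ only through a factor $(-1)^{S\cdot z}$. At a high rate, the mean square of~(\ref{eq:second}) is thus at most $\sum_z\mu_\beta(z)^2\leq(3/4)^N$.

For a low rate, observe that
\[g(X)g(X+z)=\pm(-1)^{v(z)\cdot X},\qquad v(z)=\sum_j\bigl((a_j\cdot z)\,a_j'+(a_j'\cdot z)\,a_j\bigr),\]
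with a sign that does not depend on $X$. Fix $z\neq0$ and condition on the $2k$ inner products with $z$. If they are not all zero, then $v(z)$ is uniform on an affine hyperplane. By Parseval's identity, the inner expectation in~(\ref{eq:second}) then has mean square at most $2^{1-N}$. So the nondegenerate $z$ contribute at most $2^{(1-N)/2}$ in expected absolute value. On $\mathcal G$, the degenerate $z$ contribute at most $\Pr[|Z|\geq h]\leq R^{-h/4}$. This proves the claim.

For small $c$ we have $L\leq\zeta^{-1/3}$. Answer the algorithm's queries with reference values. By Markov's inequality, all answers are within the tolerance except with probability $2^{-k}+O(L^2\zeta)$. The resulting hypothesis is independent of $g$, so its correlation with the target has mean square at most $2^{-N}$. It has error at most $1/4$ with probability at most $4\cdot2^{-N}$. Hence the algorithm succeeds with probability at most $2^{-k}+O(\zeta^{1/3})+4\cdot2^{-N}<2/3$.
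\end{proof}

\subsection{Open Problems}

For TOPs, the exponents in Theorems~\ref{thm:top} and~\ref{thm:toplower} differ by a factor of order $\log\log R$. This does not affect the number of rates needed for polynomial time, but we do not know which exponent is correct. Our lower bound for TOPs also concerns only statistical query algorithms.

When $R$ is constant or grows very slowly, the parity instances in Theorem~\ref{thm:lower}(b) can be solved in time $2^{o(k)}$ by the method of~\cite{BKW}. It is therefore possible that an algorithm outside the statistical query model runs in polynomial time with somewhat fewer than $\log n$ rates. Finally, our lower bounds fix the rates before the target is chosen. Can a learner that selects each new rate after seeing data manage with fewer?

\end{document}
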